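\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newtheorem{remark}{Remark}
\newtheorem{innercond}{Condition}
\newenvironment{cond}[1]{\renewcommand\theinnercond{#1}\innercond}{\endinnercond}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\hE}{\hat{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}_n}
\newcommand{\txi}{\tilde{\xi}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\hp}{\hat{p}}
\newcommand{\hS}{\hat{S}}
\newcommand{\hT}{\hat{T}}
\newcommand{\tf}{\mathbf{f}}
\newcommand{\htf}{\hat{\mathbf{f}}}
\newcommand{\tg}{\mathbf{g}}
\newcommand{\te}{\mathbf{e}}
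\newcommand{\tz}{\mathbf{z}}
\newcommand{\tw}{\mathbf{w}}
\newcommand{\tV}{\mathbf{V}}
\newcommand{\tB}{\mathbf{B}}
\newcommand{\tQ}{\mathbf{Q}}
\newcommand{\tR}{\mathbf{R}}
\newcommand{\tU}{\mathbf{U}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Asymptotic Theory of\\[2pt] Additive Regression with Imperfect Variables}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract:}
Jeon and Van Bever (2022) obtained the error rates and the asymptotic distribution of the smooth backfitting estimator for a Hilbert-space-valued response and multivariate predictors, all observed through proxies. We give a short, self-contained proof of these results, together with the uniqueness of the estimator and the convergence of its algorithm. The proof rests on two estimates. One compares local averages of the proxies with their population values, using only Lipschitz continuity. The other inverts the backfitting operator by means of a variance identity. The argument also gives more than the original theorems. For the error rates, the predictor errors need only be of smaller order than the bandwidths, whatever the dimensions of the predictors.
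\end{quotation}

\section{Introduction}

Compositional, functional and density-valued responses can be treated in one regression framework by letting the response take values in a separable Hilbert space $\HH$. With several predictors, an additive structure keeps such a regression flexible while avoiding the curse of dimensionality. The model is
\begin{align}\label{model}
Y=f_0+\sum_{j=1}^df_j(\xi_j)+\epsilon,\qquad\E(\epsilon|\xi)=0,
\end{align}
where $\xi=(\xi_1,\ldots,\xi_d)$, $\xi_j\in\RR^{L_j}$, $f_0\in\HH$ and $f_j:\RR^{L_j}\to\HH$. We write the vector operations of $\HH$ in the ordinary way. The variables in (\ref{model}) often have to be estimated before they can be used, as with principal component scores or densities reconstructed from samples.

The smooth backfitting (SBF) method for additive models is due to \citet{MLN}. It was carried over to Hilbertian responses by \citet{JP} and \citet{JPVa,JPVb}, and to estimated scalar predictors by \citet{HMP} and \citet{PCTM}. Kernel regression on estimated predictors, without additivity, was studied by \citet{MRS}. \citet{JV}, henceforth JV, analyzed (\ref{model}) assuming only a uniform rate for the errors in the variables. Their main result is an asymptotic theory in four parts, Theorems 1--4 of that paper, which culminates in a joint Gaussian limit for the component estimators.

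The proof in JV uses eighteen lemmas and refers to the three earlier Hilbertian papers for several central steps. Much of its length comes from expanding the kernel around the true predictors, separately for each statistic. We know of no other proof of these theorems. The closest simplification of SBF theory that we know is that of \citet{HMM}. It treats local linear smoothing of exactly observed scalar variables through closed sums of subspaces and products of projections. The recent works of \citet{KC} and \citet{CSMP} also have exactly observed predictors, and they build on \citet{JLMP} and \citet{JP}, respectively.

In this paper, we prove all four theorems from six short lemmas. Three observations account for the saving. First, every statistic of the predictors that we need is a local average of a function that is Lipschitz at the scale of the bandwidths. Moving each observation by a small fraction of a bandwidth changes such an average by a comparable fraction. One lemma thus handles all these statistics, and the kernel is never differentiated. Second, the SBF equations and their constraints form one equation with an operator $I+\hT$, and a variance identity leads to
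\begin{align}\label{key}
\|(I+\hT)^{-1}\tg-\tg\|_\infty\le C\|\tg\|_1.
\end{align}
This inequality gives the $L^2$, pointwise and uniform rates at once. Third, the boundary effects in the bias need not be computed. They cancel when two terms are written as a single double integral.

Several ingredients are known. The centered form of the backfitting equations and the split into stochastic and bias parts go back to \citet{MLN}. The view of SBF as an integral equation of the second kind is developed in \citet{MY}. The lower bound for the variance of an additive function is of the type in \citet{Stone}. The comparison of indicator functions through a boundary layer is taken from JV. The truncation and covering arguments, the energy argument for Gauss--Seidel iteration and the reduction of a Hilbertian limit theorem to finite dimensions are classical. Beyond textbook facts, the only result we quote is Bernstein's inequality in Hilbert spaces.

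Section \ref{method} defines the estimator. Section \ref{asymptotics} states the theorems and shows that they contain those of JV, and Section \ref{conclusion} concludes. The proofs are in the Supplementary Material that follows. Numbers and labels from JV refer to the arXiv version of December 2022.

\section{Estimation method}\label{method}

Let $(\xi^i,Y^i)$, $1\le i\le n$, be i.i.d.\ copies of $(\xi,Y)$, and let $|\cdot|$ be the Euclidean norm. We observe proxies $(\txi^i,\tY^i)$, which may be dependent across $i$, such that
\[
\max_i|\txi^i_j-\xi^i_j|=O_p(a_{nj}),\qquad\max_i\|\tY^i-Y^i\|=O_p(b_n),
\]
where $a_{nj}\to0$ and $b_n\to0$. The map $f_j$ is to be estimated on a compact set $D_j\subset\RR^{L_j}$. Put $D=\prod_jD_j$ and assume that $p_0=\Prob(\xi\in D)>0$. Let $p$ be the density of $\xi$, and let $p_j$ and $p_{jk}$ be the marginals of the density $p^D=p/p_0$ on $D$. The components are identified by $\int f_jp_j=0$. Unless stated otherwise, a variable in $\RR^{L_j}$ is integrated over $D_j$.

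Let $K_j:[0,\infty)\to[0,\infty)$ be continuous, positive on $[0,1)$ and zero elsewhere, with $\int_{\RR^{L_j}}K_j(|t|)dt=1$. For a bandwidth $h_j>0$ and $x,u\in D_j$, define
\[
K_{h_j}(x,u)=\frac{h_j^{-L_j}K_j(|x-u|/h_j)}{z_j(u)},\qquad z_j(u)=\int h_j^{-L_j}K_j(|y-u|/h_j)dy,
\]
so that $\int K_{h_j}(x,u)dx=1$. Let $N$ be the number of indices with $\txi^i\in D$. For an array $Z=(Z^i)$, let $\hE Z$ be its average over these indices. Define
\begin{gather*}
\hp_j(x_j)=\hE K_{h_j}(x_j,\txi_j),\qquad\hp_{jk}(x_j,x_k)=\hE\big[K_{h_j}(x_j,\txi_j)K_{h_k}(x_k,\txi_k)\big],\\
\hS_jZ(x_j)=\hE\big[K_{h_j}(x_j,\txi_j)Z\big]/\hp_j(x_j).
\end{gather*}
The SBF estimator consists of $\hat f_0=\hE\tY$ and a square integrable solution of
\begin{align}\label{sbf}
\hat f_j(x_j)+\sum_{k\ne j}\int\hat f_k(x_k)\frac{\hp_{jk}(x_j,x_k)}{\hp_j(x_j)}dx_k=\hS_j\tY(x_j)-\hat f_0,\qquad\int\hat f_j\hp_j=0,
\end{align}
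for $1\le j\le d$ and $x_j\in D_j$. The SBF algorithm starts from square integrable maps $\hat f_j^{[0]}$ with $\int\hat f_j^{[0]}\hp_j=0$. In cycle $r$, it obtains $\hat f_1^{[r]},\ldots,\hat f_d^{[r]}$ in turn from the first equation in (\ref{sbf}), using the latest values of the other components. We put $f(x)=f_0+\sum_jf_j(x_j)$ and $\hat f(x)=\hat f_0+\sum_j\hat f_j(x_j)$.

Bold letters denote tuples $\tg=(g_1,\ldots,g_d)$ of maps $g_j:D_j\to\HH$. We regard a tuple as one map on the disjoint union of the $D_j$. Then $\|\tg\|_1$ and $\|\tg\|_2$ are its Lebesgue norms, and $\|\tg\|_\infty$ is the supremum of its norm over all points. Define
\[
\hat\gamma_{jk}(x_j,x_k)=\frac{\hp_{jk}(x_j,x_k)}{\hp_j(x_j)\hp_k(x_k)}-1,\qquad(\hT\tg)_j(x_j)=\sum_{k\ne j}\int\hat\gamma_{jk}(x_j,y)g_k(y)\hp_k(y)dy,
\]
and define $\gamma_{jk}$ and $T$ by removing the hats. Then (\ref{sbf}) is equivalent to
\begin{align}\label{operator}
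(I+\hT)\htf=\big((\hS_j-\hE)\tY\big)_{1\le j\le d}.
\end{align}
Indeed, the two systems agree for tuples that satisfy the constraints. Moreover, (\ref{operator}) implies the constraints, because $(\hT\tg)_j$ and $(\hS_j-\hE)\tY$ both integrate to zero against $\hp_j$.

\section{Asymptotic properties of SBF estimator}\label{asymptotics}

We label the conditions as in JV, with primes added. Write
\[
\bar h=\max_jh_j,\qquad\theta_n=\max_j\frac{a_{nj}}{h_j},\qquad s_j=\bigg(\frac{\log n}{nh_j^{L_j}}\bigg)^{1/2}.
\]
Let $D_j^+$ be the closed $\varepsilon$-neighborhood of $D_j$ for some fixed $\varepsilon>0$, and let $D^+=\prod_jD_j^+$. Let $D_j^-$ be the set of points of $D_j$ at distance at least $2h_j$ from $\partial D_j$.

\subsection{Uniqueness and algorithm convergence}

\begin{cond}{(B$'$)}
For $1\le j\ne k\le d$:
\begin{itemize}
\item[\rm(B1$'$)] For some $\alpha>2$, $\E\|Y\|^\alpha<\infty$ and $\E(\|Y\|^\alpha|\xi=\cdot)$ is bounded on $D$.
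\item[\rm(B2$'$)] $p$ is bounded on $D^+$, and its restriction to $D$ is continuous and positive.
\item[\rm(B3$'$)] Each $D_j$ is convex.
\item[\rm(B4$'$)] Each $K_j$ is Lipschitz continuous.
\item[\rm(B5$'$)] $\bar h\to0$, $\log n/(nh_j^{L_j}h_k^{L_k})\to0$ and $n^{1/\alpha}\max_js_j\to0$.
\item[\rm(B6$'$)] $\theta_n\to0$.
\end{itemize}
\end{cond}

Each item follows from its unprimed version. In particular, (B4) of JV asks for a Lipschitz gradient, and (B6) asks for $a_{nj}=o(h_j^{L_j})$ and $a_{nj}^2=o(h_j^{L_j+2})$.

\begin{theorem}\label{thm1}
Under condition (B$'$), there are nonrandom constants $C>0$ and $\varrho\in(0,1)$ such that the following holds with probability tending to one. The system (\ref{sbf}) has exactly one solution, $\|\htf\|_2\le C$, and
\[
\|\htf^{[r]}-\htf\|_\infty\le C\varrho^r\|\htf^{[0]}-\htf\|_2\quad\text{for all }r\ge1.
\]
\end{theorem}

JV also assume, in (B7), that $\|\htf^{[0]}\|_2$ is bounded with probability tending to one. Theorem \ref{thm1} then gives the geometric $L^2$ convergence, the almost everywhere convergence and the almost uniform convergence in their Theorem 1.

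\subsection{Error rates}

Let $\F$ be the sigma-field generated by all the $\xi^i$ and $\txi^i$.

\begin{cond}{(C$'$)}\leavevmode
\begin{itemize}
\item[\rm(C1$'$)] Each $f_j$ is H\"older continuous on $D_j^+$ with exponent $\nu_j\in(0,1]$.
\item[\rm(C2$'$)] Given $\F$, the $\epsilon^i$ are independent with mean zero, and $\E(\|\epsilon^i\|^2|\F)\le C$ almost surely for a constant $C$.
\end{itemize}
\end{cond}

Conditions (C3) and (C4) of JV are not needed. Their rate theorems assume (C3), that $a_{nj}=O(h_j^{L_j}/\log n)$, in place of the first half of (B6). This also implies (B6$'$).

\begin{theorem}\label{thm2}
Assume conditions (B$'$) and (C$'$), and let $r_n=\sum_kh_k^{\nu_k}+\sum_k(nh_k^{L_k})^{-1/2}+b_n$. Then, for each $j$, the error $\hat f_j-f_j$ is
(i) $O_p(r_n)$ in $L^2(D_j)$;
(ii) $O_p(r_n)$ at each point of $D_j$;
(iii) $O_p(r_n+s_j)$ uniformly on $D_j$.
\end{theorem}

These are the rates in Theorem 2 of JV. Faster rates hold for smoother components.

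\begin{cond}{(D$'$)}\leavevmode
\begin{itemize}
\item[\rm(D1$'$)] Each $f_j$ is Lipschitz on $D_j^+$ and twice continuously differentiable on $D_j$.
\item[\rm(D2$'$)] $p$ has continuous first derivatives on $D$.
\end{itemize}
\end{cond}

Condition (D3) of JV, that the kernel has mean zero, holds by radial symmetry.

\begin{theorem}\label{thm3}
Assume conditions (B$'$), (C2$'$) and (D$'$), and let
\[
r_n^*=\bar h^2+\sum_k(nh_k^{L_k})^{-1/2}+\bar h\theta_n+b_n.
\]
Then, for each $j$, the error $\hat f_j-f_j$ is
\begin{itemize}
\item[(i)] $O_p(r_n^*)$ in $L^2(D_j^-)$, and $O_p(r_n^*+h_j^{3/2})$ in $L^2(D_j)$;
\item[(ii)] $O_p(r_n^*)$ at each point of $D_j^-$, and $O_p(r_n^*+h_j)$ at each point of $D_j$;
\item[(iii)] $O_p(r_n^*+s_j)$ uniformly on $D_j^-$, and $O_p(r_n^*+s_j+h_j)$ uniformly on $D_j$.
\end{itemize}
\end{theorem}

In place of $\bar h\theta_n$, Theorem 3 of JV has $\sum_j\mathcal A_{nj}$, where
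\[
\mathcal A_{nj}=\big(h_j^{-L_j}a_{nj}+h_j^{-L_j-2}a_{nj}^2\big)\sum_kh_k+\sum_{k\ne j}a_{nk}.
\]
Since $\bar h\theta_n\le\sum_j\mathcal A_{nj}$ once $\bar h\le1$, Theorem \ref{thm3} contains their result.

\subsection{Asymptotic distribution}

Let $L=\max_jL_j$ and $\rho_n=n^{2/(L+4)}$.

\begin{cond}{(E$'$)}\leavevmode
\begin{itemize}
\item[\rm(E2$'$)] For each $j$, $h_j\asymp n^{-1/(L_j+4)}$ and $n^{1/(L+4)}h_j$ has a limit $\alpha_j$.
\item[\rm(E3$'$)] $\rho_n(\bar h\theta_n+b_n)\to0$.
\end{itemize}
\end{cond}

Condition (E3) of JV includes $\rho_n(\sum_j\mathcal A_{nj}+b_n)\to0$, so it implies (E3$'$). Their condition (E1) on the conditional covariances of $\epsilon$ is not needed.

To describe the bias, put $\mu_j=\int_{\RR^{L_j}}t_1^2K_j(|t|)dt$. Let $\nabla_k$ be the gradient in $x_k$, and write $\nabla f_k\cdot v=\sum_lv_l\partial_lf_k\in\HH$ for $v\in\RR^{L_k}$. Define
\[
\psi_j=\frac{\mu_j}2\sum_l\partial_l^2f_j,\qquad\delta_j=\mu_j\nabla f_j\cdot\nabla\log p_j,\qquad\delta_{jk}=\mu_k\nabla f_k\cdot\nabla_k\log p_{jk}.
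\]
By radial symmetry, these are the maps $\mathbf c_j$, $\bm\delta_j$ and $\bm\delta_{jk}$ of JV. Consider the system
\begin{align}\label{Delta}
\begin{split}
\Delta_j+\sum_{k\ne j}\int\Delta_k\frac{p_{jk}}{p_j}dx_k&=\alpha_j^2\delta_j+\sum_{k\ne j}\alpha_k^2\int\delta_{jk}\frac{p_{jk}}{p_j}dx_k,\\
\int\Delta_jp_j&=\alpha_j^2\int\delta_jp_j,\qquad1\le j\le d,
\end{split}
\end{align}
and put $\Theta_j=\alpha_j^2\psi_j+\Delta_j$. To describe the variance, let $\lambda_j=\lim\rho_n^2/(nh_j^{L_j})$. This equals $\alpha_j^{-L}$ if $L_j=L$ and zero otherwise. With $(\epsilon\otimes\epsilon)v=\langle\epsilon,v\rangle\epsilon$, define
\[
\Sigma_j(u)=\E(\epsilon\otimes\epsilon|\xi_j=u,\xi\in D),\qquad
\mathcal C_j(x_j)=\frac{\lambda_j\int_{\RR^{L_j}}K_j^2(|t|)dt}{p_0\,p_j(x_j)}\,\Sigma_j(x_j).
\]

\begin{theorem}\label{thm4}
Assume conditions (B$'$), (C2$'$), (D$'$) and (E$'$). Then (i) the system (\ref{Delta}) has a unique square integrable solution; (ii) for almost every $x$ in the interior of $D$,
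\begin{align*}
\big(\rho_n(\hat f_j(x_j)-f_j(x_j))\big)_{1\le j\le d}&\overset d\longrightarrow\big(\Theta_j(x_j)+G_j\big)_{1\le j\le d},\\
\rho_n(\hat f(x)-f(x))&\overset d\longrightarrow\sum_j\big(\Theta_j(x_j)+G_j\big),
\end{align*}
where the $G_j$ are independent centered Gaussian elements of $\HH$ with covariance operators $\mathcal C_j(x_j)$.
\end{theorem}

This is the conclusion of Theorem 4 of JV, under weaker conditions. To see the gain, let $L_j\equiv L$, $a_{nj}\asymp n^{-r}$ and $b_n=0$. Then (E3) requires $r>(L+1)/(L+4)$, whereas (E3$'$) requires $r>2/(L+4)$. For $r=1/2$, the former allows only $L=1$. The latter holds for every $L$, so Theorem \ref{thm4} covers bivariate and trivariate components as well. For $d\ge2$, the remaining restriction $L\le3$ comes from (B5$'$).

\begin{remark}\rm
We have made two conventions explicit. H\"older exponents are at most one, since a larger exponent forces $f_j$ to be constant on $D_j^+$. Also, $K_j(|\cdot|)$ integrates to one. Rescaling $K_j$ does not change the estimator, but the bias and variance formulas, here and in JV, presuppose this normalization.
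\end{remark}

\section{Conclusion}\label{conclusion}

We have derived the asymptotic theory of SBF with imperfect variables from one comparison of local averages and one bound for the inverse of the backfitting operator. The comparison shows that the errors in the predictors enter through the ratios $a_{nj}/h_j$, in every dimension. We have not revisited the finite-sample propositions of JV, nor their rates $a_{nj}$ and $b_n$ for particular kinds of proxies. Those rates can be inserted in the present theorems whenever the other conditions hold.

\newpage
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\begin{center}{\large\bf Supplementary Material}\end{center}

Below, $n$ is sufficiently large, and $c$ and $C$ are positive nonrandom constants that do not depend on $n$ and may change from line to line. Statements about $\HH$-valued maps also apply to real-valued ones.

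\subsection{Two general lemmas}

\begin{lemma}\label{layer}
Let $A\subset\RR^m$ be compact and convex. In any ball of radius $r$, the points within distance $a$ of $\partial A$ have volume at most $Car^{m-1}$, where $C$ depends only on $m$.
\end{lemma}

\begin{proof}
We may assume $a>0$. Let $A^+$ be the closed $a$-neighborhood of $A$, which is convex, and put $t=3\sqrt m\,a$. Suppose that $|u-z|\le a$ with $z\in\partial A$. Let $w$ be the outer unit normal of a hyperplane supporting $A$ at $z$. One of the $2m$ signed coordinate vectors $e$ satisfies $e\cdot w\ge m^{-1/2}$, and then $(u+te-z)\cdot w\ge2a$. Hence $u\in A^+$ and $u+te\notin A^+$. For fixed $e$, such points $u$ occupy length at most $t$ on each line parallel to $e$. Fubini's theorem gives the bound.
\end{proof}

We use Bernstein's inequality in the following form, which follows from Theorem 3.4 of \citet{Pinelis}. If $Z_i$ are independent centered random elements of $\HH$ with $\|Z_i\|\le b$ and $\sum_i\E\|Z_i\|^2\le\sigma^2$, then
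\[
\Prob\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sigma^2+2bt/3}\Big),\qquad t>0.
\]

\begin{lemma}\label{net}
Let $A,v>0$ and $s=(\log n/(nv))^{1/2}$. Let $Z_1,\ldots,Z_n$ be independent random maps from $D$ to $\HH$, each bounded by $A/s$ and Lipschitz with constant $An/s$. Suppose that $\sum_i\E\|Z_i(x)\|^2\le A^2nv$ for all $x$. Then, with probability at least $1-C/n$,
\[
\sup_{x\in D}\Big\|\frac1{nv}\sum_i(Z_i(x)-\E Z_i(x))\Big\|\le CAs,
\]
where $C$ depends only on $D$.
\end{lemma}

\begin{proof}
Put $S(x)=(s/A)\sum_i(Z_i(x)-\E Z_i(x))$. We must show that $\sup_x\|S(x)\|\le C\log n$. Bernstein's inequality with $b=2$ and $\sigma^2=\log n$ gives $\Prob(\|S(x)\|\ge t\log n)\le2n^{-t^2/(2+4t/3)}$. Take $t$ large and apply the union bound over an $n^{-2}$-net of $D$ of polynomial size. Passing from the net to $D$ adds at most $2$, since $S$ is $2n^2$-Lipschitz.
\end{proof}

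\subsection{Specific lemmas}

Condition (B$'$) is in force from now on. For $J\subset\{1,\ldots,d\}$ with at most two elements and $x,u\in D$, put
\[
v_J=\prod_{j\in J}h_j^{L_j},\qquad s_J=\Big(\frac{\log n}{nv_J}\Big)^{1/2},\qquad K_J(x,u)=\prod_{j\in J}K_{h_j}(x_j,u_j).
\]
Empty products equal one, and $v_j=v_{\{j\}}$. By (B5$'$), $s_J\to0$ and $h_j\ge1/n$. We use the norm $|u|_h=\max_j|u_j|/h_j$. Since $\epsilon=Y-\E(Y|\xi)$, condition (B1$'$) also holds with $\epsilon$ in place of $Y$.

We first record some properties of the kernel. For $u\in D_j$, the set $D_j$ contains its own image under the homothety with center $u$ and ratio $h_j/(2\,{\rm diam}\,D_j)$. This image lies within $h_j/2$ of $u$ and has volume $cv_j$. Hence $c\le z_j\le1$. By (B4$'$), $z_j$ is $C/h_j$-Lipschitz. Therefore
\begin{align}\label{kernel}
\begin{split}
&v_jK_{h_j}\text{ is bounded by }C\text{ and is }C/h_j\text{-Lipschitz on }D_j\times D_j,\\
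&\omega_j(x):=\int K_{h_j}(x,u)du\in[c,C]\quad\text{for }x\in D_j.
\end{split}
\end{align}
If $x$ or $u$ lies in $D_j^-$, then $K_{h_j}(x,u)=v_j^{-1}K_j(|x-u|/h_j)$. In particular, $\omega_j=1$ on $D_j^-$. By Lemma \ref{layer}, $D_j\setminus D_j^-$ has volume $O(h_j)$.

To prove an $O_p$ bound, it suffices to prove it on the event
\begin{align}\label{event}
\max_i|\txi^i-\xi^i|_h\le M\theta_n
\end{align}
for each fixed $M$, with constants depending on $M$. We use this event only for pathwise inequalities and never condition on it. On this event, $\txi^i\in D$ implies $\xi^i\in D^+$. If exactly one of $\txi^i$ and $\xi^i$ lies in $D$, then $\xi^i$ lies in
\[
\Lambda=\{u\in D^+:{\rm dist}(u_k,\partial D_k)\le M\theta_nh_k\text{ for some }k\}.
\]

The next lemma is our only comparison of kernel averages at the proxies and at the true predictors.

\begin{lemma}\label{transfer}
Let $\phi:D\times D\to\HH$ be nonrandom, possibly depending on $n$. Suppose that $\phi$ is $C$-Lipschitz for $|\cdot|_h$ in each argument, and that $\|\phi\|\le C$ wherever $K_J\ne0$. Put $F(x,u)=K_J(x,u)\phi(x,u)$ for $u\in D$, and $F(x,u)=0$ otherwise. Then both
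\[
\sup_{x\in D}\frac1n\sum_i\|F(x,\txi^i)-F(x,\xi^i)\|\quad\text{and}\quad\sup_{x\in D}\Big\|\hE F(x,\txi)-\int_DF(x,u)p^D(u)du\Big\|
\]
are $O_p(\theta_n+s_J)$.
\end{lemma}

\begin{proof}
By (\ref{kernel}), $v_JF$ is bounded and $C$-Lipschitz for $|\cdot|_h$ on $D\times D$. It vanishes unless $|x_j-u_j|\le h_j$ for all $j\in J$. Since $M\theta_n\le1$, on the event (\ref{event}) we have
\begin{gather*}
v_J\|F(x,\txi^i)-F(x,\xi^i)\|\le C\,G(x,\xi^i),\quad\text{where}\\
G(x,u)=\big(\theta_n\one_{D^+}(u)+\one_\Lambda(u)\big)\prod_{j\in J}\big(3-|x_j-u_j|/h_j\big)_+.
\end{gather*}
By Lemma \ref{layer}, the $k$th layer in the definition of $\Lambda$ has volume $O(\theta_nh_k)$ in $\RR^{L_k}$, and its part within $3h_k$ of $x_k$ has volume $O(\theta_nv_k)$. As $p$ is bounded on $D^+$, it follows that $\E G(x,\xi)\le C\theta_nv_J$.

The maps $G(\cdot,\xi^i)$ and $v_JF(\cdot,\xi^i)$ are bounded, are $Cn$-Lipschitz, and have second moments at most $Cv_J$. Lemma \ref{net} with $v=v_J$, applied to $G$, gives the first assertion. Applied to $v_JF$, and combined with the first assertion, it gives
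\[
\frac1n\sum_iF(x,\txi^i)=p_0\int_DF(x,u)p^D(u)du+O_p(\theta_n+s_J)
\]
uniformly in $x$. The integral is bounded. The case $J=\emptyset$, $\phi=1$ reads $N/n=p_0+O_p(\theta_n+s_\emptyset)$. Dividing by $N/n$ gives the second assertion.
\end{proof}

Taking $\phi=1$ and using the uniform continuity of $p$ on $D$, we get
\begin{align}\label{density}
\hp_j=\omega_jp_j+o_p(1),\qquad\hp_{jk}=\omega_j\omega_kp_{jk}+o_p(1),\qquad\hat\gamma_{jk}=\gamma_{jk}+o_p(1).
\end{align}
All three hold uniformly up to the boundary. The third follows from the first two because the factors $\omega_j$ and $\omega_k$ cancel.

In the next lemma, $(I+\hT)^{-1}\tg$ is defined at every point as $\tg-\hT(I+\hT)^{-1}\tg$. The same convention applies to $T$.

\begin{lemma}\label{inverse}
The operator $I+T$ is invertible on $L^2$, and $\sup_{\|\tg\|_2\le1}\|(\hT-T)\tg\|_\infty=o_p(1)$. There are events $\Omega_n\in\F$ with $\Prob(\Omega_n)\to1$ on which $N\ge cn$, $c\le\hp_j\le C$, $|\hat\gamma_{jk}|\le C$, the operator $I+\hT$ is invertible on $L^2$, and (\ref{key}) holds for all $\tg\in L^2$.
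\end{lemma}

\begin{proof}
The operator $T$ is bounded and self-adjoint for $\langle\tg,\tg'\rangle_p=\sum_j\int\langle g_j,g_j'\rangle p_j$, whose norm is equivalent to $\|\cdot\|_2$. Write $\Var(Z)=\min_{a\in\HH}\E\|Z-a\|^2$, and let $X$ have density $p^D$. Since $\gamma_{jk}p_jp_k=p_{jk}-p_jp_k$, expanding the variance gives
\begin{align}\label{variance}
\langle\tg,(I+T)\tg\rangle_p=\Var\Big(\sum_jg_j(X_j)\Big)+\sum_j\|\E g_j(X_j)\|^2.
\end{align}
By (B2$'$), $p^D\ge\kappa\prod_jp_j$ for some $\kappa\in(0,1]$. So the variance in (\ref{variance}) is at least $\kappa$ times its value under independence, which is $\sum_j\Var(g_j(X_j))$. Hence $I+T\ge\kappa I$, and $I+T$ is invertible.

By (\ref{density}) and the properties of $\omega_k$, we have $\|\hp_k-p_k\|_2=o_p(1)$. The kernel of $\hT-T$ is $(\hat\gamma_{jk}-\gamma_{jk})\hp_k+\gamma_{jk}(\hp_k-p_k)$, so the Cauchy--Schwarz inequality gives the assertion on $\hT-T$. A Neumann series then shows that $I+\hT$ has an inverse of norm at most $C$ on $L^2$, with probability tending to one. The bounds on $N$, $\hp_j$ and $\hat\gamma_{jk}$ follow from $N/n=p_0+o_p(1)$ and (\ref{density}). They imply $\|\hT\tg\|_\infty\le C\|\tg\|_1$. Now (\ref{key}) follows from the identity
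\[
(I+\hT)^{-1}-I=-\hT+\hT(I+\hT)^{-1}\hT.\qedhere
\]
\end{proof}

From now on we work on $\Omega_n$. Fubini's theorem gives a second expression for $\hT$:
\begin{align}\label{Tform}
(\hT\tg)_j=\sum_{k\ne j}(\hS_j-\hE)\Big[\int K_{h_k}(y,\txi_k)g_k(y)dy\Big].
\end{align}
Define
\[
H_k(y,u)=K_{h_k}(y,u)(f_k(u)-f_k(y)),\qquad q_k(u)=\int H_k(y,u)dy.
\]
The estimation error is built from a stochastic term and two bias terms:
\[
V_j=\hS_j\epsilon,\qquad B_j=\hS_j[f_j(\txi_j)]-f_j=\frac{\hE H_j(\cdot,\txi_j)}{\hp_j},\qquad Q_j=\sum_{k\ne j}(\hS_j-\hE)[q_k(\txi_k)].
\]

\begin{lemma}\label{noise}
Assume (C2$'$), and let $x_j\in D_j$ be nonrandom. Then (i) $V_j(x_j)$ and $\|V_j\|_2$ are $O_p((nv_j)^{-1/2})$; (ii) $\hE\epsilon$, $(\hT\tV)_j(x_j)$ and $\|\hT\tV\|_2$ are $O_p(n^{-1/2})$; (iii) $\|V_j\|_\infty=O_p(s_j)$.
\end{lemma}

\begin{proof}
For $\F$-measurable real weights $t_i$, condition (C2$'$) gives
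\begin{align}\label{weights}
\E\Big(\Big\|\sum_it_i\epsilon^i\Big\|^2\Big|\F\Big)\le C\sum_it_i^2\le C\max_i|t_i|\sum_i|t_i|.
\end{align}
The weights of $V_j(x_j)$ are nonnegative, sum to one and are at most $C/(nv_j)$. The weights of $\hE\epsilon$ and of
\[
(\hT\tV)_j(x_j)=\sum_{k\ne j}\hE\Big[\epsilon\int\hat\gamma_{jk}(x_j,y)K_{h_k}(y,\txi_k)dy\Big]
\]
are at most $C/n$ in absolute value. These bounds are uniform in $x_j$, so (\ref{weights}) and its integral over $x_j$ prove (i) and (ii).

For (iii), put $\bar\epsilon^i=\epsilon^i\one(\|\epsilon^i\|\le1/s_j)$. The probability that $\bar\epsilon^i\ne\epsilon^i$ for some $i$ is at most $ns_j^\alpha\E\|\epsilon\|^\alpha$, which tends to zero. By (C2$'$), $\|\E(\bar\epsilon^i|\F)\|=\|\E(\epsilon^i-\bar\epsilon^i|\F)\|\le Cs_j$. So the conditional mean of $\hS_j\bar\epsilon$ is uniformly at most $Cs_j$. Given $\F$, apply Lemma \ref{net} with $v=v_j$ to $Z_i(x)=v_jK_{h_j}(x_j,\txi_j^i)\bar\epsilon^i$, taking $Z_i=0$ if $\txi^i\notin D$. Its hypotheses hold by (\ref{kernel}) and $\sum_i\E(\|Z_i(x)\|^2|\F)\le Cv_jN\hp_j(x_j)\le Cnv_j$. Thus $\hS_j\bar\epsilon$ is uniformly within $O_p(s_j)$ of its conditional mean.
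\end{proof}

\begin{lemma}\label{decomposition}
Under condition (C$'$), we have $(I+\hT)(\htf-\tf)=\tV+\tB+\tQ+\tR$, where
\[
\|\tR\|_\infty+\|\hat f_0-f_0\|=O_p\Big(n^{-1/2}+b_n+\sum_k(h_k\theta_n)^{\nu_k}\Big).
\]
\end{lemma}

\begin{proof}
For $\txi^i\in D$, write $\tY^i=f_0+\sum_kf_k(\txi_k^i)+\epsilon^i+\zeta^i$. By (C1$'$), $\max_i\|\zeta^i\|$ has the stated order. Insert this expression in (\ref{operator}) and subtract $(I+\hT)\tf$. For $\tg=\tf$, the bracket in (\ref{Tform}) equals $f_k(\txi_k)-q_k(\txi_k)$. We obtain the stated identity with
\[
R_j=(\hS_j-\hE)\zeta-\hE\epsilon-\hE f_j(\txi_j).
\]
Also, $\hat f_0-f_0=\hE\zeta+\hE\epsilon+\sum_j\hE f_j(\txi_j)$. Since $\hS_j$ and $\hE$ are averages, and in view of Lemma \ref{noise}, only $\hE f_j(\txi_j)$ remains to be bounded. On the event (\ref{event}),
\[
\|f_j(\txi_j^i)\one_D(\txi^i)-f_j(\xi_j^i)\one_D(\xi^i)\|\le C(h_j\theta_n)^{\nu_j}+C\one_\Lambda(\xi^i),
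\]
and $\Prob(\xi\in\Lambda)\le C\sum_kh_k\theta_n$ by Lemma \ref{layer}. By Markov's inequality, the average of these differences has the stated order. Finally, the $f_j(\xi_j^i)\one_D(\xi^i)$ are i.i.d., bounded and centered, so their average is $O_p(n^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Existence and uniqueness follow from (\ref{operator}) and Lemma \ref{inverse}. Jensen's inequality gives $\int\|(\hS_j-\hE)\tY\|^2\hp_j\le\hE\|\tY\|^2$. By the law of large numbers, this is at most $C$ with probability tending to one. Hence so is $\|\htf\|_2$.

Let $\hT_>$ be the part of $\hT$ with $k>j$. We use the inner product $\langle\cdot,\cdot\rangle_{\hp}$, for which $\hT=\hT_>+\hT_>^*$. Put $\te^r=\htf^{[r]}-\htf$ and $\mathcal E_r=\langle\te^r,(I+\hT)\te^r\rangle_{\hp}$. Then $\mathcal E_r\ge0$, by (\ref{variance}) applied to the density $\hE\prod_jK_{h_j}(x_j,\txi_j)$. Each update preserves the constraints, as one sees by integrating it against $\hp_j$. So, with $\tz=\te^{r-1}-\te^r$, cycle $r$ of the algorithm reads $(I+\hT)\te^r=-\hT_>\tz$. Therefore
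\[
\mathcal E_{r-1}-\mathcal E_r=-2\langle\tz,\hT_>\tz\rangle_{\hp}+\langle\tz,(I+\hT)\tz\rangle_{\hp}=\langle\tz,\tz\rangle_{\hp}.
\]
By (\ref{key}), $\|\te^r\|_\infty\le C\|\hT_>\tz\|_\infty\le C\|\tz\|_2$. Thus
\[
c\,\mathcal E_r\le\|\te^r\|_\infty^2\le C(\mathcal E_{r-1}-\mathcal E_r).
\]
It follows that $\mathcal E_r\le\varrho^2\mathcal E_{r-1}$ with $\varrho^2=C/(C+c)$, and that $\|\te^r\|_\infty^2\le C\varrho^{2r-2}\mathcal E_0$. Since $\mathcal E_0\le C\|\te^0\|_2^2$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm2}}

Lemma \ref{decomposition} and (\ref{key}) give, for every $x_j\in D_j$,
\begin{align}\label{master}
\|\hat f_j(x_j)-f_j(x_j)\|\le\|V_j(x_j)\|+\|B_j(x_j)\|+C\big(\|\tV\|_2+\|\tB\|_1+\|\tQ\|_\infty+\|\tR\|_\infty\big).
\end{align}
Both $B_k$ and $q_k$ are averages of increments of $f_k$ over distances at most $h_k$. They are therefore bounded by $Ch_k^{\nu_k}$, and $\|\tQ\|_\infty\le C\sum_kh_k^{\nu_k}$. Lemmas \ref{noise} and \ref{decomposition} bound the other terms. \qed

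\subsection{Proof of Theorem \ref{thm3}}

We use (\ref{master}) with $\nu_k=1$ and improve the bounds on $\tB$ and $\tQ$. Put $\beta_k(y)=\int H_k(y,u)p_k(u)du$. Both $\beta_k$ and $q_k$ are $O(h_k)$ on $D_k$. On $D_k^-$ the kernel is radially symmetric, so Taylor's formula gives, uniformly,
\begin{align}\label{taylor}
q_k=O(h_k^2),\qquad\beta_k=h_k^2p_k(\psi_k+\delta_k)+o(h_k^2).
\end{align}
Since $D_k\setminus D_k^-$ has volume $O(h_k)$, we get $\|q_k\|_1+\|\beta_k\|_1=O(h_k^2)$.

Let $\chi_n=\bar h(\theta_n+\max_js_j)$. Lemma \ref{transfer} with $J=\{k\}$ and $\phi=(f_k(u_k)-f_k(x_k))/h_k$ gives, uniformly on $D_k$,
\begin{align}\label{B}
\hp_kB_k=\beta_k+O_p(\chi_n).
\end{align}
Next, $H_k$ is $C/v_k$-Lipschitz, and $H_k(\cdot,u)$ is supported on a set of volume at most $Cv_k$. So $q_k$ is $C$-Lipschitz, and Lemma \ref{transfer} applies to $\phi=q_k(u_k)/h_k$. With $J=\emptyset$ and $J=\{j\}$, it gives
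\begin{align*}
\hE[q_k(\txi_k)]&=\int q_kp_k+O_p(\chi_n),\\
\hp_j(x_j)\,\hS_j[q_k(\txi_k)](x_j)&=\iint K_{h_j}(x_j,y)q_k(u)p_{jk}(y,u)\,dy\,du+O_p(\chi_n).
\end{align*}
Replacing $p_{jk}(y,u)$ by $p_{jk}(x_j,u)$ costs $o(1)\|q_k\|_1$ and produces the factor $\omega_j(x_j)$. Dividing by $\hp_j=\omega_jp_j+o_p(1)$, we obtain, uniformly on $D_j$,
\begin{align}\label{Q}
Q_j(x_j)=\sum_{k\ne j}\int\gamma_{jk}(x_j,u)q_k(u)p_k(u)du+o_p(\bar h^2)+O_p(\chi_n).
\end{align}

By (\ref{taylor})--(\ref{Q}), each of $\|\tB\|_1$, $\|\tQ\|_\infty$ and $\sup_{D_j^-}\|B_j\|$ is $O_p(\bar h^2+\chi_n)$. This is $O_p(r_n^*)$, because $\bar hs_j\le\bar h^2+s_j^2$ and, by (B5$'$),
\[
s_j^2=(nv_j)^{-1/2}s_j\sqrt{\log n}=o\big((nv_j)^{-1/2}\big).
\]
On $D_j\setminus D_j^-$, which has volume $O(h_j)$, we have $\|B_j\|\le Ch_j$. Inserting these bounds and Lemmas \ref{noise} and \ref{decomposition} in (\ref{master}) proves (i)--(iii). \qed

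\subsection{Proof of Theorem \ref{thm4}}

We first prove (i). Define
\[
w_j(x_j)=\sum_{k\ne j}\alpha_k^2\mu_k\int\nabla f_k(u)\cdot\nabla_k\gamma_{jk}(x_j,u)\,p_k(u)du=\sum_{k\ne j}\alpha_k^2\int(\delta_{jk}-\delta_k)\frac{p_{jk}}{p_j}dx_k.
\]
In terms of $\eta_j=\Delta_j-\alpha_j^2\delta_j$, the system (\ref{Delta}) becomes
\[
\eta_j+\sum_{k\ne j}\int\eta_k\frac{p_{jk}}{p_j}dx_k=w_j,\qquad\int\eta_jp_j=0.
\]
Since $\int\gamma_{jk}(x_j,u)p_j(x_j)dx_j=0$ for all $u$, we have $\int w_jp_j=0$ and $\int(T\tg)_jp_j=0$ for all $\tg$. As with (\ref{operator}), the system is thus equivalent to $(I+T)\bm\eta=\tw$. Lemma \ref{inverse} gives (i).

We next identify the bias. Fix $x$ in the interior of $D$, so that $x_j\in D_j^-$ for large $n$. Under (E$'$), we have $\rho_nh_k^2\to\alpha_k^2$ and $\rho_ns_k=O(\sqrt{\log n})$. Hence $\rho_n\chi_n\to0$, and Lemma \ref{decomposition} gives $\rho_n(\|\tR\|_\infty+\|\hat f_0-f_0\|)=o_p(1)$. By (\ref{density}), (\ref{B}) and $\|\beta_k\|_1=O(h_k^2)$,
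\[
(\hT\tB)_j=\sum_{k\ne j}\int\gamma_{jk}(\cdot,y)\beta_k(y)dy+o_p(\rho_n^{-1})
\]
uniformly on $D_j$. Subtract this from (\ref{Q}) and insert the definitions of $q_k$ and $\beta_k$. Up to a uniform error $o_p(\rho_n^{-1})$, the map $(\tQ-\hT\tB)_j$ equals
\[
\sum_{k\ne j}\int\bigg[\int K_{h_k}(y,u)\big(f_k(u)-f_k(y)\big)\big(\gamma_{jk}(\cdot,u)-\gamma_{jk}(\cdot,y)\big)dy\bigg]p_k(u)du.
\]
The bracket contains a product of two increments, so it is $O(h_k^2)$ for all $u\in D_k$. The boundary region therefore contributes $O(h_k^3)$. For $u\in D_k^-$, the bracket is $h_k^2\mu_k\nabla f_k(u)\cdot\nabla_k\gamma_{jk}(\cdot,u)+o(h_k^2)$ uniformly. Thus $\|\rho_n(\tQ-\hT\tB)-\tw\|_\infty=o_p(1)$.

Using $(I+T)\bm\eta=\tw$, we rearrange Lemma \ref{decomposition} as
\begin{gather*}
\rho_n(\htf-\tf)=\rho_n\tV+\rho_n\tB+\bm\eta+(I+\hT)^{-1}\tU,\quad\text{where}\\
\tU=\big(\rho_n(\tQ-\hT\tB)-\tw\big)-(\hT-T)\bm\eta+\rho_n\tR-\rho_n\hT\tV.
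\end{gather*}
The first three terms of $\tU$ are uniformly $o_p(1)$. By Lemma \ref{noise}, the last is $o_p(1)$ at $x_j$ and in $L^1$. So (\ref{key}) shows that $(I+\hT)^{-1}\tU$ is $o_p(1)$ at $x_j$. By (\ref{density}), (\ref{taylor}) and (\ref{B}), $\rho_nB_j(x_j)=\alpha_j^2(\psi_j+\delta_j)(x_j)+o_p(1)$. Hence
\begin{align}\label{expansion}
\rho_n(\hat f_j(x_j)-f_j(x_j))=\rho_nV_j(x_j)+\Theta_j(x_j)+o_p(1).
\end{align}

It remains to find the joint limit of the $\rho_nV_j(x_j)$. Let $F_j(u)=K_{h_j}(x_j,u_j)$ for $u\in D$, and $F_j(u)=0$ otherwise. The weights $t_i=(F_j(\txi^i)-F_j(\xi^i))/n$ satisfy $\max_i|t_i|\le C/(nv_j)\le C\rho_n^{-2}$. By Lemma \ref{transfer}, they also satisfy $\sum_i|t_i|=o_p(1)$. So (\ref{weights}) gives $\rho_n\sum_it_i\epsilon^i=o_p(1)$. Moreover, $N\hp_j(x_j)/n\to p_0p_j(x_j)$ in probability. By Slutsky's lemma, it suffices to find the limit in $\HH^d$ of
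\[
W_n=\Big(\frac{\rho_n}{np_0p_j(x_j)}\sum_iF_j(\xi^i)\epsilon^i\Big)_{1\le j\le d},
\]
which is a sum of $n$ i.i.d.\ centered terms.

Let $(e_l)$ be an orthonormal basis of $\HH$. Suppose that each $x_j$ is a Lebesgue point of the countably many bounded functions $p_j\,{\rm tr}\,\Sigma_j$ and $p_j\langle\Sigma_je_l,e_{l'}\rangle$. This holds for almost every $x$. The $j$th diagonal block of the covariance of $W_n$ is
\[
\frac{\rho_n^2}{nv_j}\cdot\frac1{p_0p_j(x_j)^2}\int v_j^{-1}K_j^2(|x_j-u|/h_j)\,\Sigma_j(u)p_j(u)du.
\]
It therefore converges to $\mathcal C_j(x_j)$ entrywise and in trace. The off-diagonal blocks are $O(\rho_n^2/n)=o(1)$, because $\E[F_j(\xi)F_k(\xi)\|\epsilon\|^2]\le C$ for $j\ne k$. The sum of the $\alpha$th moments of the $n$ terms is at most
\[
C\sum_j\rho_n^\alpha(nv_j)^{1-\alpha}\le C\sum_j(nv_j)^{1-\alpha/2}\to0.
\]
Let $\pi_m$ project each component on the span of $e_1,\ldots,e_m$, and put $G=(G_1,\ldots,G_d)$. Lyapunov's theorem gives $\pi_mW_n\overset d\to\pi_mG$ for each $m$. The convergence of the traces gives
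\[
\lim_{n\to\infty}\E\|W_n-\pi_mW_n\|^2=\E\|G-\pi_mG\|^2,
\]
which tends to zero as $m\to\infty$. Testing against bounded Lipschitz functions, we conclude that $W_n\overset d\to G$. With (\ref{expansion}), this proves the first limit in (ii). The second follows by summing the components, since $\rho_n(\hat f_0-f_0)=o_p(1)$. \qed

\end{document}
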